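# Dimension-Free Stability of Implicit Sinkhorn Gradients on Randomly Weighted Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation is a standard way to train through a Sinkhorn layer. Its known error bounds can be exponential in the inverse regularization $1/\lambda$, and continuum approximations need about $\lambda^{-d/2}$ points in dimension $d$. We show that both obstacles disappear when the marginals are drawn uniformly from the simplex. Consider two independent samples of size $n$ from distributions that satisfy a Cheeger inequality with constant $\chi$, and a bounded Lipschitz $C^1$ cost. We prove that, with high probability, the projection computed in the backward pass has maximum norm $O(\chi\lambda^{-1}\log^4 n)$, whatever the dimension. In this setting, a number of Sinkhorn iterations polynomial in $\chi$, $1/\lambda$ and $\log n$ gives an accurate cost gradient. Parameter gradients of smooth linear losses have variance $\tilde O(\chi^6\lambda^{-8}/n)$. For bilinear costs and smooth positive densities on smooth uniformly convex domains, the Jacobian of the matched cross-covariance converges to its unregularized population counterpart, on average over the cost parameter, whenever $n^{-1/9}\le\lambda\to0$. The proof rests on an exact law for random spanning trees of the transportation plan.

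## 1. Introduction

Sinkhorn layers [1] match keypoints, point clouds and learned features inside neural networks. They are typically used with a small regularization $\lambda$ and with high-dimensional inputs. The transportation plan is then close to a sparse matrix.

Eisenberger et al. [2] gave a general implicit backward pass for such layers and asked for theory that supports its use. Their error bound involves the ratio between the largest and the smallest entry of the plan, which is exponential in $1/\lambda$ in general. For worst-case inputs, the backward pass really can amplify its input exponentially, see Sec. 4.1.

The practical question is whether this happens on sampled data. One would like to compare the sample with the underlying continuous problem. Such a comparison requires the Sinkhorn kernel to average over many neighbors, which for quadratic costs means $n\gg\lambda^{-d/2}$. Feature matching is far from this regime.

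We answer the question without any such comparison. The price is one change to the layer: the uniform marginals are replaced by normalized exponential weights, as in the Bayesian bootstrap [3]. Under assumptions (A1)–(A3) of Sec. 4.1, our contributions are as follows:

1. We find the exact joint law of the points, the potentials and a random spanning tree of the plan. It shows that about half of the points behave like fresh samples (Lemmas 1 and 2).
2. We prove that the backward pass amplifies gradients by at most $O(\chi\lambda^{-1}\log^4n)$, with no condition linking $n$, $d$ and $\lambda$ (Theorem 5).
3. We deduce polynomial, dimension-free bounds on the truncation error and the variance of cost gradients (Theorems 6 and 7). For regular registration problems we obtain consistency, on average over the parameter, in a range of $\lambda$ that does not depend on $d$ (Theorem 8).

## 2. Related work

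The forward pass has a polynomial theory [4, 5]. For derivatives, implicit formulas appear in [2, 6], and Pauwels and Vaiter [7] prove that unrolled derivatives converge. Li et al. [8] study the ill-conditioning of the implicit linear system. Rigollet and Stromme [9] give dimension-free sampling bounds for the plan. Polynomial contraction rates are known when one marginal has a regular density [10]. Sinkhorn-normalized graph Laplacians converge when the kernel is wider than the gaps in the sample [11]. See Table 1 for an overview. The second derivative of unregularized transport in the cost is computed by Peyré, Poon and Tron [12].

| Work | Object | Dependence on $1/\lambda$ | Main restriction |
|---|---|---|---|
| Eisenberger et al. [2] | implicit gradient | exponential | local bound |
| Pauwels, Vaiter [7] | unrolled gradient | exponential | asymptotic in iterations |
| Rigollet, Stromme [9] | sampled plan | exponential | bounded support |
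| Chizat et al. [10] | forward iteration | polynomial | marginal with a density |
| Cheng, Landa [11] | graph Laplacian | power growing with $d$ | $n\gg\lambda^{-d/2}$ |
| **This work** | implicit gradient | polynomial | random points and marginals |

*Table 1. Overview of related guarantees.*

Several ingredients of our proof have precedents. Lemma 3 is a Poisson form of the unbiasedness of volume sampling, due to Dereziński, Warmuth and Hsu [13]. The universal leaf count in Lemma 2 is an entropic analogue of Postnikov's count of degree vectors in triangulations of a product of simplices [14]. Adding independent edges to a connected graph to obtain expansion is the idea of [15]. Short electrical flows in expanders are studied in [16]. The new steps are to find independent edges inside a Sinkhorn plan, although its potentials depend on every point, and to rule out long paths that these edges would miss.

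## 3. Background

**Entropy regularization.** Given a cost matrix $C$ and positive probability vectors $a,b$, the Sinkhorn operator returns the unique matrix $P^*=S_\lambda(C,a,b)$ with row sums $a$, column sums $b$ and entries of the form $\exp(f_i+g_j-C_{ij}/\lambda)$. We write $P^{(\tau)}$ for the result of $\tau\ge1$ rounds of row and then column normalization, started at $e^{-C/\lambda}$.

**Implicit gradients.** The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We set $(u\oplus v)_{ij}=u_i+v_j$ and $\langle G,G'\rangle_W=\sum W_{ij}G_{ij}G'_{ij}$. A nonnegative matrix $W$ is a weighted bipartite graph on the set $V$ of rows and columns. If it is connected, let $\Pi_WG$ be the unique matrix $u\oplus v$ that minimizes $\|G-u\oplus v\|_W$.

For a loss $\ell$ with $G=\nabla_P\ell$, the backward pass of [2] is
$$
\nabla_a\ell\oplus\nabla_b\ell=\Pi_PG,\qquad \nabla_C\ell=-\lambda^{-1}P\odot(G-\Pi_PG).\tag{1}
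$$
It is exact at $P=P^*$. In practice it is evaluated at $P^{(\tau)}$, using the row and column sums of that matrix.

**Spanning trees.** For a spanning tree $T$ of the complete bipartite graph, put $W(T)=\prod_{ij\in T}W_{ij}$ and $\mathcal T(W)=\sum_TW(T)$. The classical formula of Jacobi and Kirchhoff (see [17]) states that
$$
\Pi_W=\sum_T\frac{W(T)}{\mathcal T(W)}\,\Pi_T,\tag{2}
$$
where $\Pi_TG$ is the matrix $u\oplus v$ that agrees with $G$ on $T$.

## 4. Method

### 4.1 Problem formulation

We study the *amplification factor*
$$
\kappa(W):=\max_{\|G\|_\infty\le1}\|\Pi_WG\|_\infty .
$$
By (1), it controls the marginal gradients, and it gives the entrywise bound $|\nabla_C\ell|\le2\kappa\lambda^{-1}\|G\|_\infty P$. Each entry of $\Pi_TG$ is a signed sum of entries of $G$ along a path. Hence (2) gives $1\le\kappa\le2n$ for $n\times n$ matrices.

This upper bound is essentially attained. Take uniform marginals, and let $C$ be $0$ on a cycle through all $2n$ vertices and $1$ elsewhere, so that $P^*\propto e^{-C/\lambda}$. Let $y$ be the distance along the cycle from a fixed vertex and $z_{ij}=y_i-y_j$. Let $G$ equal $z$ on the cycle and $0$ elsewhere. From $\|\Pi_{P^*}G-z\|_{P^*}\le\|G-z\|_{P^*}$ we get $\|\Pi_{P^*}G-z\|_\infty^2\le2n^5e^{-1/\lambda}$. Thus $\kappa\ge n-2$ for $n$ up to order $e^{1/(5\lambda)}$.

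We call a function $c(x,y)$ *admissible* if it is $C^1$ and $|c|,|\nabla_xc|,|\nabla_yc|\le1$. Our model has $n\ge2$ and is defined as follows.

- **(A1)** The points $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ are independent. Each law lives on a convex Euclidean domain or a closed Riemannian manifold. For some $\chi\ge1$, all bounded Lipschitz $u$ satisfy the Cheeger inequality $\int|u-\int u\,d\mu|\,d\mu\le\chi\int|\nabla u|\,d\mu$, and likewise for $\nu$.
- **(A2)** $C_{ij}=c(X_i,Y_j)$ for a fixed admissible $c$, and $0<\lambda\le1$.
- **(A3)** The marginals $a,b$ are uniform on the probability simplex, independent of each other and of the points.

Log-concave laws on the unit ball satisfy (A1) with a universal $\chi$ in every dimension [18]. A smooth Lipschitz feature extractor can be absorbed into $c$. Below, $\lesssim$ and $O(\cdot)$ hide constants that depend only on the probability exponent $q$, unless stated otherwise.

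### 4.2 Backward pass via random spanning trees

We build up to Theorem 5 through three auxiliary random objects. They are used only in the analysis.

- Draw an independent $s\sim\mathrm{Gamma}(2n-1)$. Put $W=sP^*$ and write $W_{ij}=\exp(f_i+g_j-C_{ij}/\lambda)$.
- Draw a spanning tree $T$ with probability $W(T)/\mathcal T(W)$.
- Add $\mathrm{Poisson}(W_{ij})$ parallel edges to $T$, independently for each pair $ij$. Call the resulting multigraph $H$.

The potentials are defined up to the shift $(f+t,g-t)$. We write $df\,dg$ for Lebesgue measure with one coordinate fixed, which does not depend on the choice of that coordinate. The first lemma uses the potentials, rather than the marginals, as the random variables. See Appendix A.1 for a proof.

**Lemma 1 (Tree law).** *For any $m\times n$ cost matrix,*
$$
\int e^{-\|W\|_1}\,\mathcal T(W)\,df\,dg=Z_{m,n}:=\binom{m+n-2}{m-1}.
$$
*Under (A1)–(A3), the law of $(X,Y,f,g,T)$ is*
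$$
Z_{n,n}^{-1}\;e^{-\|W\|_1}\,W(T)\;\mu^{\otimes n}(dX)\,\nu^{\otimes n}(dY)\,df\,dg.\tag{3}
$$

A new source point $x$ would be assigned to column $j$ with probability
$$
p_j(x):=\frac{K_j(x)}{\sum_{j'}K_{j'}(x)},\qquad K_j(x):=e^{g_j-c(x,Y_j)/\lambda}.
$$
For $U\subset V$, let $\beta(U)$ be the sum of $\int p_j\,d\mu$ over the columns in $U$. Define $\alpha(U)$ symmetrically, from the rows in $U$ and a new point drawn from $\nu$. Both are probability measures on $V$.

Let $s_i=\sum_jW_{ij}$. Let $I$ be the set of rows that are leaves of $T$, and let $j_i$ be the neighbor of $i\in I$. Let $T^-$ be the tree $T$ with the rows in $I$ removed. The next statement is proved in Appendix A.2.

**Lemma 2 (Leaves are fresh samples).** *Given $(Y,g,I,T^-)$, the triples $(X_i,s_i,j_i)$ for $i\in I$ are independent, each with law $p_j(x)\,\mu(dx)\,e^{-s}ds$. Moreover, $\Pr(|I|<n/4)\le4ne^{-n/8}$. The same holds with rows and columns exchanged.*

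The graph $W$ has edges of very different weights, and small groups of vertices may be almost disconnected. The following identity lets us work with the unweighted graph $H$ instead, see Appendix A.3.

**Lemma 3 (Averaging).** $\Pi_{P^*}=\mathbb E[\Pi_H\mid W]$.

Let $|\partial U|$ be the number of edges of $H$ that leave $U$, and let $\operatorname{vol}(U)$ be the sum of the $H$-degrees in $U$. In Appendix A.4 we prove:

**Lemma 4 (Isoperimetry).** *Let $\lambda\ge1/n$ and $q\ge1$. With probability $1-O(n^{-q})$, all degrees of $H$ are $O(\log n)$, and every $U\subset V$ satisfies*
$$
n\min\{\alpha(U),1-\alpha(U)\}+n\min\{\beta(U),1-\beta(U)\}\lesssim\frac{\chi\log n}{\lambda}\,|\partial U|,\tag{4}
$$
$$
\operatorname{vol}(U)\lesssim\log^2n\,\bigl(n\alpha(U)+n\beta(U)+|\partial U|\log n\bigr).\tag{5}
$$

Together, these lemmas give the main result.

**Theorem 5 (Backward pass).** *Assume (A1)–(A3). For every $q\ge1$, with probability at least $1-n^{-q}$,*
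$$
\kappa(P^*)\lesssim\frac{\chi\log^4n}{\lambda}.
$$

*Proof sketch.* The matrix $\Pi_HG$ consists of the differences of a potential on $V$. Its normal equations force half of the edges that leave any superlevel set to end at a nearby level. By Lemma 4, the volume between level sets then grows geometrically, which bounds the range of the potential. Lemma 3 transfers the bound to $P^*$. Appendix A.5 gives the full proof. ∎

### 4.3 Algorithm

Assumption (A3) can be enforced by the user, at an extra cost of $O(n)$ operations.

> **Algorithm 1: Sinkhorn layer with random marginals**
> 1. Draw independent standard exponentials $\xi_1,\dots,\xi_n$ and $\xi'_1,\dots,\xi'_n$.
> 2. Set $a=\xi/\sum_i\xi_i$ and $b=\xi'/\sum_j\xi'_j$.
> 3. Forward: compute $P^{(\tau)}$ from $(C,a,b)$.
> 4. Backward: evaluate (1) at $P^{(\tau)}$.

The weighted clouds still converge to $\mu$ and $\nu$. Since $\mathbb E\sum_ia_i^2=2/(n+1)$, the variance of a sample average at most doubles.

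### 4.4 Practical considerations

**Error bounds.** The next theorem is deterministic and is proved in Appendix A.6. It needs $\kappa$ only at the exact plan, and it does not require $P^{(\tau)}$ to lie in a small neighborhood of $P^*$.

**Theorem 6 (Error bounds).** *Let $\|C\|_\infty\le1$ and $\lambda\le1$. Suppose that $\nabla_P\ell$ is bounded by $L_1$ in $\|\cdot\|_\infty$ and is $L_2$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. Then the cost gradients (1) at $P^*$ and $P^{(\tau)}$ satisfy*
$$
\|\nabla_C\ell^*-\nabla_C\ell^{(\tau)}\|_1\lesssim\frac{\kappa(P^*)^6L_1+L_2}{\lambda}\,\|P^*-P^{(\tau)}\|_1\lesssim\frac{\kappa(P^*)^6L_1+L_2}{\lambda^2\sqrt\tau}.
$$

**Computation cost.** Assume (A1)–(A3) and $L_1,L_2\le1$. By Theorems 5 and 6, with high probability a gradient error of $\delta$ is reached after $\operatorname{poly}(\chi,1/\lambda,\log n)/\delta^2$ iterations. The forward work is therefore nearly linear in the size $n^2$ of the cost matrix, with polynomial dependence on $1/\lambda$.

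## 5. Applications

### 5.1 Gradient noise

Suppose that a network parameter $\theta$ moves the cost in the direction $h(x,y)$. Stochastic training needs the resulting gradient to vary little from batch to batch. We identify functions of $(x,y)$ with their matrices of values at $(X_i,Y_j)$.

**Theorem 7 (Variance).** *Assume (A1)–(A3), and let $h$ and $G$ be admissible. Then*
$$
\operatorname{Var}\Bigl(\frac{d}{d\theta}\Big|_{\theta=0}\bigl\langle S_\lambda(C+\theta h,a,b),G\bigr\rangle\Bigr)\lesssim\frac{\chi^6\log^{24}n}{\lambda^8\,n}.
$$

The variance includes the randomness of both the points and the marginals. See Appendix A.7 for a proof.

### 5.2 Point cloud registration

Registration networks such as [19] pass the matched cross-covariance to a Procrustes step. For an invertible matrix $A$, consider the cost $c_A(x,y)=-x^\top Ay$, which gives the same plan as $\frac12|x-Ay|^2$. Define
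$$
M_n(A)=\sum_{ij}P^*_{ij}X_iY_j^\top,\qquad M(A)=\int xy^\top d\pi_A,
$$
where $\pi_A$ is the unregularized optimal plan between $\mu$ and $\nu$.

**Theorem 8 (Consistency).** *Let $\mu,\nu$ have smooth positive densities on the closures of smooth, bounded, uniformly convex domains in $\mathbb R^d$. Sample the points independently and assume (A3). If $n^{-1/9}\le\lambda_n\to0$, then for every compact set $\mathcal A$ of invertible matrices,*
$$
\int_{\mathcal A}\mathbb E\,\|DM_n(A)-DM(A)\|\,dA\longrightarrow0 .
$$

For $d>18$, this allows the kernel width $\sqrt{\lambda_n}$ to be smaller than the point spacing $n^{-1/d}$ by a power of $n$. The proof is in Appendix A.8.

## 6. Conclusion

With random marginals, the determinant of the linear system in the implicit backward pass becomes a probability density. This exposes independent samples inside the plan. It leads to polynomial, dimension-free guarantees for Sinkhorn gradients, including for very sparse plans.

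**Limitations.** We do not prove Theorem 5 for exactly uniform marginals, for dependent clouds, or for a cost fitted to the same batch. The constant $\chi$ is large for nearly disconnected data. The exponents are not optimized, and we report no experiments. Theorem 6 concerns the cost gradient only. Theorem 8 is averaged over $A$ and gives no rate for the bias.

## A. Proofs

### A.1 Proof of Lemma 1

Fix the cost matrix and set $g_n=0$. By Sinkhorn's theorem, $(f,g)\mapsto(W\mathbb 1,W^\top\mathbb 1)$ is a bijection onto the cone of pairs of positive vectors with equal sums. Use all sums except the last column sum as coordinates on the cone. The Jacobian matrix is
$$
L=\begin{bmatrix}\operatorname{diag}(W\mathbb 1)&\tilde W\\ \tilde W^\top&\operatorname{diag}(\tilde W^\top\mathbb 1)\end{bmatrix},
$$
where $\tilde W$ omits the last column. Changing the signs of the column variables turns $L$ into a reduced graph Laplacian. By the matrix-tree theorem, $\det L=\mathcal T(W)>0$.

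Write a point of the cone as $(sa,sb)$ with probability vectors $a,b$. The change of variables gives
$$
e^{-\|W\|_1}\mathcal T(W)\,df\,dg=e^{-s}s^{m+n-2}\,ds\,da\,db .
$$
The right side has total mass $\frac{(m+n-2)!}{(m-1)!(n-1)!}=Z_{m,n}$. For $m=n$, its normalization is the law of our $(s,a,b)$. Multiplying by $W(T)/\mathcal T(W)$ and by the law of the points gives (3). ∎

### A.2 Proof of Lemma 2

Keep $g_n=0$. We have $W_{ij}=s_ip_j(X_i)$, and $df_i=ds_i/s_i$ at fixed $(X_i,Y,g)$. Therefore (3) factorizes over the rows. A row of tree degree $d_i$ contributes
$$
e^{-s_i}s_i^{d_i-1}\,ds_i\;\prod_{j:\,ij\in T}p_j(X_i)\;\mu(dX_i).\tag{6}
$$
Given $I$ and $T^-$, each row of $I$ can be attached to any column, independently of the others. For $d_i=1$, the factor (6) is the stated probability measure. This proves the first claim.

Integrating out these factors shows that $k<n$ prescribed rows are all leaves with probability $Z_{n-k,n}/Z_{n,n}$. This is also the probability that $k$ prescribed parts vanish in a uniform composition of $n-1$ into $n$ nonnegative parts. Both probabilities are zero for $k=n$. By inclusion–exclusion, $I$ has the law of the set of vanishing parts.

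Such a composition is obtained from $n$ independent variables with $\Pr(k)=2^{-k-1}$ by conditioning their sum to be $n-1$. The conditioning event has probability $\binom{2n-2}{n-1}2^{1-2n}\ge1/(4n)$. Before conditioning, the number of zeros is $\mathrm{Binomial}(n,1/2)$, so Hoeffding's inequality gives the second claim. Finally, (3) is symmetric in rows and columns. ∎

### A.3 Proof of Lemma 3

Condition on $W$, and let $N$ have independent $\mathrm{Poisson}(W_{ij})$ entries. Since $W_{ij}\Pr(N_{ij}=k-1)=k\Pr(N_{ij}=k)$, every nonnegative integer matrix $J$ satisfies
$$
\Pr(H=J)=\frac{\mathcal T(J)}{\mathcal T(W)}\Pr(N=J).
$$
We apply (2) to $J$, use $\mathbb E N(T)=W(T)$, and apply (2) again:
$$
\mathbb E\,\Pi_H=\sum_T\frac{\mathbb EN(T)}{\mathcal T(W)}\,\Pi_T=\Pi_W=\Pi_{P^*}.\qquad∎
$$

### A.4 Proof of Lemma 4

Each of the first three steps discards an event of probability $O(n^{-q})$.

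**Step 1: degrees and entries.** We have $1\le s\le4n$ except with exponentially small probability, and $\Pr(a_i\ge x)=(1-x)^{n-1}$. Hence all $s_i=sa_i$ are $O(\log n)$.

By (6), $s_i$ is $\mathrm{Gamma}(d_i)$ given $T$. The median of this law is at least $d_i/2$, so $\Pr(d_i\ge2t)\le2\Pr(s_i\ge t)$. Row $i$ receives $\mathrm{Poisson}(s_i)$ further edges in $H$. Thus all row degrees of $H$ are $O(\log n)$, and likewise for the columns.

Summing $P^*_{ij}P^*_{i'j'}\ge e^{-4/\lambda}P^*_{ij'}P^*_{i'j}$ over $i',j'$ gives $P^*_{ij}\ge e^{-4n}a_ib_j$. All weights exceed $e^{-n/3}$ except with exponentially small probability. We may therefore assume that
$$
|\log W_{ij}|\le5n\quad\text{for all }i,j.\tag{7}
$$

**Step 2: cuts.** Condition on $(Y,g,I,T^-)$ with $|I|\ge n/4$. For a set $B$ of columns, put $p_B=\sum_{j\in B}p_j$ and $\gamma=\int p_B(1-p_B)\,d\mu$. Differentiating gives $|\nabla p_B|\le2\lambda^{-1}p_B(1-p_B)$. Since $0\le p_B\le1$, (A1) yields
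$$
\beta(B)(1-\beta(B))=\gamma+\operatorname{Var}_\mu(p_B)\le\gamma+\chi\int|\nabla p_B|\,d\mu\le\frac{3\chi}{\lambda}\gamma.\tag{8}
$$

By Lemma 2, the rows of $I$ choose their $H$-neighbors independently. Row $i$ draws $1+\mathrm{Poisson}(s_i)$ columns from $p(X_i)$. It draws at least two with probability $1/2$, independently of $X_i$. So it is *split*, meaning adjacent to both $B$ and its complement, with probability at least $\gamma$.

A binomial variable with mean $m$ lies in $[m/2-t,\,2m+t]$ with probability at least $1-2e^{-t}$, and each tail contributes at most $e^{-t}$. With that probability,
$$
\#\{\text{split rows}\}\ge n\gamma/8-t,\qquad\#\{i\in I:j_i\in B\}\le2n\beta(B)+t.\tag{9}
$$
At most $2(2n)^r$ vertex sets of $T^-$ have exactly $r$ boundary edges in $T^-$. We take $t=(q+3)(r+1)\log n$. By a union bound, (9) holds for the columns of all these sets and all $r$ simultaneously.

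Now let $\emptyset\ne U\subsetneq V$ have column set $B$. Its restriction to $T^-$ has $r\le|\partial U|$ boundary edges, and $|\partial U|\ge1$. Every split row contributes an edge to $\partial U$. Hence (8) and (9) give the $\beta$ part of (4), and the $\alpha$ part is symmetric.

A row leaf in $U$ is attached either to $B$ or through an edge of $\partial U$. So (9) and its counterpart for columns also give
$$
\#\{\text{leaves of }T\text{ in }U\}\lesssim n\alpha(U)+n\beta(U)+|\partial U|\log n.\tag{10}
$$
Both (4) and (10) are trivial for $U=\emptyset$ and $U=V$.

**Step 3: paths without leaves.** Let $k$ be the smallest even integer with $2^k\ge n^{q+4}$. Call a path $\Gamma=(v_1,\dots,v_k)$ in $T$ *thin* if all its vertices have degree two in $T$ and $\alpha(\Gamma)+\beta(\Gamma)\le1/(2n)$. We show that the probability that (7) holds and a thin path exists is $O(n^{-q})$.

Fix the labels of the path and of its outer neighbors $v_0,v_{k+1}$. There are at most $2n^{k+2}$ choices. The set $O=V\setminus\Gamma$ has $n'=n-k/2$ rows and $n'$ columns. Since $k$ is even, $\{v_0,v_{k+1}\}$ consists of a row $i$ and a column $j$. The rest of $T$ is a spanning forest of $O$ with two components, which separate $i$ from $j$. The total weight of such forests is $\partial\mathcal T(W_O)/\partial W_{ij}$, where $W_O$ is the restriction of $W$ to $O$.

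We first integrate (3) over the positions and potentials of the path. The variables of $O$, including the fixed coordinate, are held constant. Drop the factors $e^{-W_{vv'}}\le1$ for nonconsecutive $v,v'\in\Gamma$. For $2\le l\le k$, assign to $v_l$ the factor
$$
W_{v_{l-1}v_l}\exp\Bigl(-W_{v_{l-1}v_l}-\sum_{o\in O}W_{v_lo}\Bigr),
$$
where the sum runs over vertices of the opposite type.

Suppose that $v_l$ is a row, and let $K_O$ be the sum of $K_o$ over the columns of $O$. Integrating this factor over the potential and position of $v_l$ gives
$$
\sigma(v_{l-1}):=\int\frac{K_{v_{l-1}}}{K_{v_{l-1}}+K_O}\,d\mu .
$$
This quantity depends only on the variables of $v_{l-1}$ and of $O$. It is at most $\beta(\Gamma)$, because $x\mapsto x/(x+K_O)$ is increasing. If $v_l$ is a column, the analogous quantity is at most $\alpha(\Gamma)$.

The vertex $v_k$ carries the extra factor $W_{v_kv_{k+1}}$. This multiplies the last integrand by a ratio of the form $K_{v_{k+1}}/(K_{v_{k-1}}+K_O)\le1$. The remaining factor $W_{v_0v_1}\exp(-\sum_oW_{v_1o})$ of $v_1$ has integral at most one.

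On a thin path, $\sigma(v_l)\le1/(2n)$ for all $l<k$. We keep only these constraints and integrate in the order $v_k,\dots,v_1$. The result is at most $(2n)^{1-k}$.

It remains to integrate over $O$, where we keep the constraint (7) for the pair $ij$. We claim that, for all positions,
$$
\int e^{-\|W_O\|_1}\frac{\partial\mathcal T(W_O)}{\partial W_{ij}}\,\mathbf 1\{|\log W_{ij}|\le5n\}\,df\,dg\le10n\,Z_{n',n'}.\tag{11}
$$
Change variables to the row and column sums as in A.1. Let $e$ be the indicator vector of $\{i,j\}$ in these coordinates. Since $\partial L/\partial W_{ij}=ee^\top$, the integrand becomes $e^{-\|W_O\|_1}\,e^\top L^{-1}e$ times the indicator. The number $e^\top L^{-1}e>0$ is the derivative of $\log W_{ij}$ in the direction $e$.

The cone is a union of half-lines parallel to $e$. Along each one, $\|W_O\|_1=s_0+t$ with $t>0$, and $\log W_{ij}$ increases. The integral along the half-line is thus at most
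$$
10n\,e^{-s_0}=10n\int_0^\infty e^{-s_0-t}\,dt .
$$
Integrating over all half-lines and using Lemma 1 proves (11).

Since $Z_{n',n'}\le Z_{n,n}$, the probability in question is at most
$$
2n^{k+2}\cdot(2n)^{1-k}\cdot10n=40n^42^{-k}\le40n^{-q}.
$$

**Step 4: volume.** Suppose that $U$ contains $l$ leaves of $T$ and has $r\le|\partial U|$ boundary edges in $T$. Because $T$ has no cycles, $\sum_{v\in U}(\deg_Tv-2)\le r$. So $U$ has at most $l+r$ vertices of degree at least three, and their total degree is at most $3(l+r)$.

The degree-two vertices of $U$ therefore form at most $2(l+r)$ maximal paths. Cut each path into blocks of $k$ vertices and a shorter remainder. No block is thin, so there are at most $2n(\alpha(U)+\beta(U))$ blocks. Hence
$$
|U|\lesssim k\,\bigl(l+r+n\alpha(U)+n\beta(U)\bigr).
$$
Inserting (10) and the degree bound of Step 1 gives (5). ∎

### A.5 Proof of Theorem 5

If $\lambda<1/n$ or $n$ is bounded, the claim follows from $\kappa\le2n$. Otherwise, work on the event of Lemma 4 with exponent $q+2$.

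Let $\|G\|_\infty\le1$. Write $(\Pi_HG)_{ij}=y_i-y_j$ for a function $y$ on $V$, and put $U_t=\{y>t\}$. Testing the normal equations with the indicator of $U_t$ gives
$$
\sum_{ij\in\partial U_t}|y_i-y_j|\le|\partial U_t|,
$$
with edges counted by multiplicity. At least half of the boundary edges thus have $|y_i-y_j|\le2$. Each of them has one endpoint with value in $(t,t+2]$ and one with value in $(t-2,t]$. Consequently,
$$
\operatorname{vol}(U_t\triangle U_{t\pm2})\ge|\partial U_t|/2.\tag{12}
$$

The functions $\alpha(U_t)$ and $\beta(U_t)$ are monotone. So $[\min y,\max y)$ splits into at most three intervals, on each of which both functions stay on one side of $1/2$. Fix such an interval $J$, and let $t_*\in J$ minimize $|\partial U_t|$ over $J$. Put $D_t=U_t\triangle U_{t_*}$.

For $t\in J$ we have $|\partial D_t|\le2|\partial U_t|$. The sets are nested, so $\beta(D_t)=|\beta(U_t)-\beta(U_{t_*})|$. This is at most the larger of the two values of $\min\{\beta,1-\beta\}$ at $U_t$ and $U_{t_*}$. The same holds for $\alpha$. By (4) and (5),
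$$
\operatorname{vol}(D_t)\le R\,|\partial U_t|\qquad\text{for some }1\le R\lesssim\chi\lambda^{-1}\log^3n .
$$

For $t\in J$ with $t\ge t_*$, (12) now gives $\operatorname{vol}(D_{t+2})\ge(1+\frac1{2R})\operatorname{vol}(D_t)$. Since $H$ is connected, (12) also gives $\operatorname{vol}(D_{t_*+2})\ge1$. The same argument applies below $t_*$. The total volume is $O(n\log n)$, so $J$ has length $O(R\log n)$. This proves $\kappa(H)\lesssim\chi\lambda^{-1}\log^4n$ on the event of Lemma 4.

Let $p(W)$ be the conditional probability, given $W$, that this event fails. By Lemma 3,
$$
\kappa(P^*)\le\mathbb E[\kappa(H)\mid W]\le O(\chi\lambda^{-1}\log^4n)+2n\,p(W).
$$
By Markov's inequality, $2np(W)>1$ has probability $O(n^{-q-1})$. This is at most $n^{-q}$ for large $n$. ∎

### A.6 Proof of Theorem 6

Write $P=P^*$, $Q=P^{(\tau)}$, $\kappa=\kappa(P)$ and $\epsilon=\|P-Q\|_1$. For a function $y$ on $V$, put $(\mathrm dy)_{ij}=y_i-y_j$.

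**Step 1: change of the projection.** Let $\|G\|_\infty\le1$, $\rho=G-\Pi_PG$ and $z=\Pi_Q\rho=\mathrm dy$. Then $|\rho|\le2\kappa$. We claim that
$$
E:=\|z\|_Q^2=\langle\rho,z\rangle_Q\lesssim\kappa^6\epsilon.\tag{13}
$$

Fix $M>0$ and let $D=\{ij:|z_{ij}|>M\}$. Its $P$-mass is at most $\delta:=\epsilon+E/M^2$. Put $\omega=1/(4\kappa M)$ and $\phi=e^{\mathrm i\omega y}$. Decompose $\phi=\phi_1+\phi_2$, where $\phi_1$ vanishes at one vertex and
$$
\mathrm d\phi_1=\Pi_P(\mathbf 1_{D^c}\,\mathrm d\phi),\qquad\mathrm d\phi_2=\Pi_P(\mathbf 1_D\,\mathrm d\phi).
$$
We have $|\mathrm d\phi_1|\le\kappa\omega M=1/4$, and hence $|\phi_1|\le1/2$. The operator $\Pi_P$ is self-adjoint, so its norm on $L^1(P)$ is also $\kappa$. This gives $\|\mathrm d\phi_2\|_{L^1(P)}\le2\kappa\delta$.

Since $|\phi_2/\phi-1|\le1/2$, we can write $\phi_2=|\phi_2|e^{\mathrm i\omega(y-\tilde y)}$ with $|\phi_2|\ge1/2$ and $|\omega\tilde y|\le\pi/6$. Put $\tilde z=\mathrm d\tilde y$, so that $|\tilde z|\le5\kappa M$. Outside $D$, the angle $\omega|z-\tilde z|$ is at most $1/4+\pi/3<\pi/2$. There we get
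$$
|\mathrm d\phi_2|\ge\tfrac12|\sin\omega(z-\tilde z)|\ge\frac\omega\pi|z-\tilde z| .
$$
It follows that $\|\mathbf 1_{D^c}z-\tilde z\|_{L^1(P)}\lesssim\kappa^2M\delta$. Using $\langle\rho,\tilde z\rangle_P=0$,
$$
E=\langle\rho,\mathbf 1_Dz\rangle_Q+\langle\rho,\mathbf 1_{D^c}z\rangle_{Q-P}+\langle\rho,\mathbf 1_{D^c}z-\tilde z\rangle_P\lesssim\kappa^3\Bigl(M\epsilon+\frac EM\Bigr).
$$
Taking $M$ to be a large multiple of $\kappa^3$ proves (13).

**Step 2: the gradient.** Let $\|G'\|_\infty\le1$, with associated $\rho'$ and $z'$. We have $G-\Pi_QG=\rho-z$. By orthogonality,
$$
\bigl\langle G',\,P\odot\rho-Q\odot(\rho-z)\bigr\rangle=\langle\rho',\rho\rangle_{P-Q}+\langle z',z\rangle_Q\lesssim\kappa^6\epsilon .
$$
The supremum over $G'$ gives the term with $L_1$. The change $\Delta$ of $\nabla_P\ell$ contributes
$$
\|Q\odot(\Delta-\Pi_Q\Delta)\|_1\le\|\Delta\|_Q\le L_2\epsilon .
$$
Dividing by $\lambda$ proves the first inequality of the theorem.

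**Step 3: the forward error.** We follow the argument of [5]. Let $a^{(\tau)}$ be the row sums of $P^{(\tau)}$, and let $k_\tau=\mathrm{KL}(P^*\|P^{(\tau)})$. Write $\log(P^*/P^{(\tau)})=u\oplus v$. In both plans, the row potential minus $\log a$ has oscillation at most $2/\lambda$. So $u$ has oscillation at most $4/\lambda$, and
$$
k_\tau\le\langle P^*-P^{(\tau)},u\oplus v\rangle\le2\lambda^{-1}\|a-a^{(\tau)}\|_1 .
$$
The next row normalization lowers $k_\tau$ by $\mathrm{KL}(a\|a^{(\tau)})$, and the column normalization does not raise it. Pinsker's inequality gives $k_\tau-k_{\tau+1}\ge\lambda^2k_\tau^2/8$. As $k_1\le4/\lambda$, we obtain $k_\tau\le8/(\lambda^2\tau)$. Pinsker's inequality then yields $\epsilon\le4/(\lambda\sqrt\tau)$. ∎

### A.7 Proof of Theorem 7

Write $P=P^*$, $\kappa=\kappa(P)$, $\rho^G=G-\Pi_PG$ and $\rho^h=h-\Pi_Ph$. By (1), the derivative in the theorem equals $-F/\lambda$, where $F=\langle\rho^h,\rho^G\rangle_P$. Since $|F|\le1$, we may assume $n\ge5$. Put $\bar\kappa=\chi\lambda^{-1}\log^4n$. Theorem 5 with $q=12$ and the bound $\kappa\le2n$ give $\mathbb E\kappa^{12}\lesssim\bar\kappa^{12}$.

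Let $\Theta=\rho^h\odot\rho^G$ and $u\oplus v=\Pi_P\Theta$. Then $\|\Theta\|_\infty\le4\kappa^2$ and $\|\Theta\|_P\le2\kappa$. When we differentiate $F$, the variations of $\Pi_Ph$ and $\Pi_PG$ drop out by orthogonality. The variation of $P$ contributes $\langle dP,\Theta\rangle$, which we evaluate by (1). This gives
$$
dF=-\lambda^{-1}\langle dC,\Theta-\Pi_P\Theta\rangle_P+\langle da,u\rangle+\langle db,v\rangle+\langle dh,\rho^G\rangle_P+\langle dG,\rho^h\rangle_P .
$$
By the Cauchy–Schwarz inequality in each row,
$$
\sum_i|\nabla_{X_i}F|^2\le(2\kappa/\lambda+2)^2\max_ia_i .
$$
Represent $a$ as in Algorithm 1. The oscillation of $u$ is at most $8\kappa^3$, so
$$
\sum_i|\partial_{\xi_i}F|^2\le64\,n\,\kappa^6\Big/\Bigl(\sum_i\xi_i\Bigr)^2 .
$$
The same bounds hold for $Y$ and $\xi'$.

By Cheeger's inequality, $\mu$ and $\nu$ have Poincaré constant at most $4\chi^2$. The exponential law has Poincaré constant $4$. Also $\mathbb E\max_ia_i^2\lesssim n^{-2}\log^2n$ and $\mathbb E(\sum_i\xi_i)^{-4}\lesssim n^{-4}$. Tensorization and the Cauchy–Schwarz inequality give
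$$
\operatorname{Var}F\lesssim\frac{\chi^2\bar\kappa^2\log n}{\lambda^2n}+\frac{\bar\kappa^6}{n}\lesssim\frac{\bar\kappa^6}{n}.
$$
Dividing by $\lambda^2$ completes the proof. ∎

### A.8 Proof of Theorem 8

Here constants may depend on $\mu$, $\nu$ and $\mathcal A$. Fix a matrix $\Delta$ and put $h(x,y)=-x^\top\Delta y$. Define the positive semidefinite form $\mathcal H(G,G')=\lambda^{-1}\langle\rho^G,\rho^{G'}\rangle_{P^*}$. Both Jacobians in the theorem are symmetric. By polarization, it suffices to compare
$$
q_n(A):=\langle\Delta,DM_n(A)\Delta\rangle=\mathcal H(h,h)\qquad\text{and}\qquad q_\infty(A):=\langle\Delta,DM(A)\Delta\rangle .
$$
Densities bounded above and below on bounded convex domains satisfy (A1). After rescaling $c_A$, $h$ and $\lambda$ by constants, Theorem 7 shows that $\operatorname{Var}q_n\to0$ uniformly on $\mathcal A$. It remains to prove that $\mathbb Eq_n\to q_\infty$ in $L^1(\mathcal A)$.

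**Step 1: the population problem.** By [20, 21], $\pi_A$ is unique and is carried by the graph $Ay=\nabla\varphi(x)$. Here $\varphi$ and its conjugate are uniformly convex and smooth up to the boundary. Under these conditions, [12, Theorem 2.4] states that the optimal value is $C^2$ in the cost, and that
$$
q_\infty(A)=\inf_\psi\int(\eta+\nabla\psi)^\top B^{-1}(\eta+\nabla\psi)\,d\mu ,
$$
where $B=\nabla^2\varphi$ and $\eta$ is $\nabla_xh$ evaluated on the graph.

The minimizer $\psi$ solves a conormal elliptic problem with smooth data. Thus $w=B^{-1}(\eta+\nabla\psi)$ is smooth, is tangent to the boundary, and satisfies $\operatorname{div}(\mu w)=0$. Its flow preserves $\mu$, and
$$
\int w\cdot\eta\,d\mu=\int w^\top Bw\,d\mu=q_\infty(A).
$$
Write $\partial_w=w\cdot\nabla_x$. On the graph, $\nabla_x(c_A+\varphi)=0$, so $\partial_w^2(c_A+\varphi)=w^\top Bw$ there. Also $\int\partial_w^2\varphi\,d\mu=0$. Hence
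$$
\int(2\partial_wh-\partial_w^2c_A)\,d\pi_A=q_\infty(A).\tag{14}
$$

**Step 2: convergence of the plan.** The weighted empirical measures converge weakly in probability to $\mu$ and $\nu$. The transport cost of $P^*$ exceeds the optimal cost between them by $O(\lambda\log(1/\lambda))$, uniformly over marginals on the given domains [22, Theorem 1]. Every weak limit of $P^*$ is therefore optimal. By uniqueness, $P^*\to\pi_A$ weakly in probability. In particular, $\mathbb EM_n\to M$ pointwise and boundedly.

**Step 3: a lower bound.** Moving all source points along the flow of $w$ does not change their law. For smooth $G$, the expectation $\mathbb E\langle P^*,G\rangle$ is thus constant along this flow. Differentiating with (1) gives the exact identity
$$
\mathbb E\,\mathcal H(G,\partial_wc_A)=\mathbb E\langle P^*,\partial_wG\rangle .
$$
We expand $\mathcal H(h-\partial_wc_A,\,h-\partial_wc_A)\ge0$ and apply this identity twice:
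$$
\mathbb Eq_n(A)\ge\mathbb E\langle P^*,\,2\partial_wh-\partial_w^2c_A\rangle .
$$
By Step 2 and (14), $\liminf_n\mathbb Eq_n(A)\ge q_\infty(A)$ for every invertible $A$.

**Step 4: conclusion.** Let $\zeta\ge0$ be smooth, compactly supported in the invertible matrices, and equal to $1$ on $\mathcal A$. Integration by parts and Step 2 give $\int\zeta\,(\mathbb Eq_n-q_\infty)\,dA\to0$. Since $q_n\ge0$, Step 3 and dominated convergence give $\int\zeta\,(q_\infty-\mathbb Eq_n)_+\,dA\to0$. Together these imply $\int\zeta\,|\mathbb Eq_n-q_\infty|\,dA\to0$. ∎
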